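\documentclass[aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Short Proof of the Classical Limit of Quantum Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ikeda and Aoki introduced an economy in which three players meet in random
pairs and barter quantum goods with fixed, possibly entangled, strategies.
Their main theorem assumes that the entangling gate is
$\exp[\ii\theta Y^{\otimes 12}]$ and that every strategy $U$ obeys
$\bra{00}U\ket{00}=\bra{11}U\ket{11}=0$. It states that every state of the
goods then converges to a classical mixed state. We give a short,
self-contained proof under the same assumptions. One three-qubit projector
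shows that a meeting destroys the coherence of the goods brought to it.
Convergence of the remaining probabilities follows because a meeting of Alice
and Bob either changes nothing or raises the sum of the labels of their goods.
The proof needs no table of transitions, no classification of states and no
convergence theorem for Markov chains.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{General Remark}
When goods are stored in quantum memories, their owners can hold
superpositions of goods, and the holdings of different owners can be
entangled. Decisions to trade can be entangled as well. Quantum game theory
supplies a language for such situations. It began with the two-person games of
Meyer \cite{Meyer} and of Eisert, Wilkens and Lewenstein (EWL) \cite{EWL}, and
Benjamin and Hayden carried it to several persons \cite{BH}. For an economy
described in this language, a basic question is whether repeated trade settles
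down, and whether anything quantum is left in the goods when it does.

\subsection{Long-Run Behavior of Commodity Exchange}
In the model of Kiyotaki and Wright \cite{KW}, an agent may accept a good only
in order to pass it on, and that good then serves as money. Mixed strategies
were treated in \cite{KKW}. Which goods become money is read off from a steady
state, so one wants to know that a steady state is reached. For a classical
large-population version in continuous time, Bonetto and Iacopetta
\cite[Proposition 3]{BI} prove this for constant pure strategies without fiat
money, with the possible exception of one strategy profile.

Ikeda and Aoki \cite{IA} built a three-person quantum version of the
Kiyotaki-Wright economy on the EWL protocol. Their main result
\cite[Theorem II.2]{IA} says that, for their entangling gate and for
strategies satisfying \eqref{eq:hyp} below, the state of the goods always
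converges to a classical one. Theirs is the only earlier proof that we know.
It splits the strategies into commuting and anticommuting parts, tabulates the
ancilla states for eight allocations and three meetings, and compares the
entries to find that off-diagonal terms shrink by a factor $1/3$. For the
diagonal terms it examines the transition diagram, treats two exceptional
allocations separately, decomposes the resulting Markov chain into irreducible
pieces, and applies the convergence theorem for Markov chains to the closed
ones.

\subsection{Summary of Our Contribution}
We prove the same statement, Theorem \ref{thm:main}, without case analysis.
From \cite{IA} we keep the division into diagonal and off-diagonal terms, and
the insight that the ancillas distinguish the goods of the players who meet,
which is the source of the factor $1/3$. Two observations replace the rest.
First, the assumption on a strategy $U$ is exactly the identity
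$\Pi(U\otimes I)\Pi=0$ for a projector $\Pi$ that commutes with the entangling
gate. Second, the sum of the labels of Alice's and Bob's goods increases
whenever their meeting changes the allocation, and this alone rules out
oscillation.

The tools with which we use these observations are familiar. That a record in
the environment destroys coherence is the basic mechanism of decoherence
\cite{Zurek}; see \cite{BCD} for iterated channels that leave the diagonal
fixed. The projector $\Pi$ is that of the three-qubit repetition code
\cite[Sec.~10.1]{NC}. The related fact that $Z\otimes Z$ commutes with the
two-person EWL gate is used by Iqbal and Abbott in a study of payoffs
\cite{IqA}. Inspecting a largest entry of an eigenvector is the classical
device of Gershgorin and Taussky \cite[Secs.~6.1, 6.2]{HJ}. The only outside
facts we rely on are the Jordan normal form and the fact that a quantum
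channel does not increase the trace norm.

We recall the economy in Sec.~\ref{sec:goods} and its circuit in
Sec.~\ref{sec:circuit}. An example in Sec.~\ref{sec:example} shows where $\Pi$
comes from. The theorem and its whole proof are in Sec.~\ref{sec:theorem}.

\section{Classical States as Limits of Quantum Exchange}

\subsection{\label{sec:goods}Quantum Goods}
The model is that of \cite[Sec.~II]{IA}. There are three players $A,B,C$ and
three goods $1,2,3$. Alice consumes $1$ and produces $2$, Bob consumes $2$ and
produces $3$, and Charlie consumes $3$ and produces $1$. An \emph{allocation}
$x=x_Ax_Bx_C\in\{1,2,3\}^3$ lists the goods they hold. The vectors $\ket{x}$
form an orthonormal basis of the commodity space
$\mathcal{H}=(\mathbb{C}^3)^{\otimes3}$, and a \emph{quantum commodity state}
is any density matrix on $\mathcal{H}$. We write
\begin{equation}
\Omega=\{2,3\}\times\{1,3\}\times\{1,2\}
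\end{equation}
for the set of allocations in which nobody holds his or her consumption good.

\begin{defn}
A classical mixed state is a state $\sum_x p_x\ket{x}\bra{x}$, where $(p_x)$
is a probability distribution on allocations.
\end{defn}

Such a state is a mixture of product states, so it contains no entanglement.

\subsection{\label{sec:circuit}Quantum Circuit for One Round}
Each round uses three fresh ancilla registers. The meeting register starts in
\begin{equation}
\ket{W}=\frac{1}{\sqrt3}\big(\ket{m_A}+\ket{m_B}+\ket{m_C}\big),
\qquad m_A=011,\quad m_B=101,\quad m_C=110,
\end{equation}
where $m_k$ means that player $k$ is idle and the other two meet. Twelve
strategy qubits start in $\ket{0^{12}}$. They form six blocks of two qubits:
player $i$ owns a block $(i,j)$ for each of the two goods $j$ that $i$ does
not consume. A \emph{strategy} $U_i^j$ is a unitary on the block $(i,j)$, and
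it is the same in all rounds. Finally, each player has a flag qubit, initially
$\ket0$, that registers consumption.

Let $X,Y,Z$ be the Pauli matrices and let $\J=\exp[\ii\theta Y^{\otimes12}]$
act on the strategy qubits. The unitary $E$ of one round has three stages.
\begin{enumerate}
\item \emph{Strategies.} Controlled on $m_k$ and on the allocation $x$, the
strategy qubits are brought to the state
\begin{equation}\label{eq:phi}
\ket{\phi_{k,x}}=\J^\dagger U_{k,x}\J\ket{0^{12}}
=\sum_{s\in\{0,1\}^{12}}\phi_{k,x}(s)\ket{s}.
\end{equation}
Here $U_{k,x}$ applies $U_i^{x_i}$ to the block $(i,x_i)$ for each of the two
players $i\neq k$, and the identity to all other blocks. A player holding his
or her consumption good applies nothing.
\item \emph{Exchange.} Controlled on $m_k$ and on the bit string $s$, the
goods of the two players who meet are either swapped or left in place. In
\cite{IA} the bits of $s$ express willingness to trade. It will not matter
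which strings cause a swap.
\item \emph{Consumption and production.} Every player who now holds his or her
consumption good replaces it by his or her production good and sets the flag
to $1$.
\end{enumerate}
Given $k$, $s$ and $x$, let $g_{k,s}(x)\in\Omega$ be the final allocation and
$e_{k,s}(x)\in\{0,1\}^3$ the final flags. Then
\begin{equation}
E\ket{x}\ket{W}\ket{0^{12}}\ket{000}
=\frac1{\sqrt3}\sum_{k,s}\phi_{k,x}(s)
\ket{g_{k,s}(x)}\ket{m_k}\ket{s}\ket{e_{k,s}(x)}.
\end{equation}
Tracing out the ancillas gives the transition map of the goods,
$T=\frac13(T_A+T_B+T_C)$, where
\begin{equation}\label{eq:Tk}
T_k\big(\ket{x}\bra{y}\big)
=\sum_s\phi_{k,x}(s)\,\overline{\phi_{k,y}(s)}\,
\braket{e_{k,s}(y)|e_{k,s}(x)}\;\ket{g_{k,s}(x)}\bra{g_{k,s}(y)}.
\end{equation}
Each $T_k$ is a quantum channel, since it is what the same circuit does when
$\ket{W}$ is replaced by $\ket{m_k}$.

\subsection{\label{sec:example}Entangled Strategies as a Record of Goods}
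The following example motivates the proof, which does not depend on it. Take
$U_A^2=Y\otimes I$, $U_A^3=Y\otimes Y$ and $U_B^3=Z\otimes Y$, one of the
choices considered in \cite{IA}, and let Alice meet Bob. With each player's
blocks listed in increasing order of the good, we have
\begin{equation}
\begin{aligned}
\ket{\phi_{C,231}}&=
-\cos2\theta\,\ket{\underline{10}00}_A\ket{0001}_B\ket{\underline{0}000}_C
+\ii\sin2\theta\,\ket{\underline{01}11}_A\ket{1110}_B\ket{\underline{1}111}_C,\\
\ket{\phi_{C,331}}&=
-\ii\cos2\theta\,\ket{\underline{00}11}_A\ket{0001}_B\ket{\underline{0}000}_C
+\sin2\theta\,\ket{\underline{11}00}_A\ket{1110}_B\ket{\underline{1}111}_C.
\end{aligned}
\end{equation}
The underlined bits are the block $(A,2)$ and one qubit of the idle player.
They are all equal when Alice holds $3$, and they are not all equal when she
holds $2$. The entangling gate cannot erase this difference, because it only
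mixes a string with its bitwise complement.

\subsection{\label{sec:theorem}Emergence of a Classical State from Quantum Exchange}
We now turn to general strategies.

\begin{thm}[Ikeda and Aoki \cite{IA}]\label{thm:main}
Let $\J=\exp[\ii\theta Y^{\otimes12}]$ with $\theta\in[0,2\pi]$, and let all
strategies satisfy
\begin{equation}\label{eq:hyp}
\bra{00}U_i^j\ket{00}=\bra{11}U_i^j\ket{11}=0 .
\end{equation}
Then, for every quantum commodity state $\rho$, the sequence $T^t\rho$
converges to a classical mixed state $\rho_c$ as $t\to\infty$.
\end{thm}

\begin{proof}
By \eqref{eq:Tk}, $T\rho$ is a linear combination of terms $\ket{x}\bra{y}$
with $x,y\in\Omega$. It suffices to follow these terms.

\medskip
\emph{Off-diagonal terms tend to zero.}
Suppose $x_i\neq y_i$, and let $k\neq i$. Let
\begin{equation}
\Pi=\ket{000}\bra{000}+\ket{111}\bra{111}
\end{equation}
act on the block $(i,x_i)$ together with one strategy qubit of the idle player
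$k$. Up to a phase, $Y^{\otimes12}$ sends each bit string to its complement.
Hence $\Pi$ commutes with $\J$ and $\J^\dagger$, and it fixes
$\J\ket{0^{12}}$. The operator $U_{k,y}$ does not touch the three chosen
qubits, so it commutes with $\Pi$. The operator $U_{k,x}$ acts on them as
$U_i^{x_i}\otimes I$, so $\Pi U_{k,x}\Pi=0$ by \eqref{eq:hyp}. Therefore
\begin{equation}
\Pi\ket{\phi_{k,y}}=\ket{\phi_{k,y}},\qquad
\Pi\ket{\phi_{k,x}}=\J^\dagger\,\Pi U_{k,x}\Pi\,\J\ket{0^{12}}=0 .
\end{equation}
As $\Pi$ is diagonal, no string $s$ occurs in both vectors, and \eqref{eq:Tk}
gives $T_k(\ket{x}\bra{y})=0$.

Only $T_i$ remains. Under $T_i$ player $i$ is idle and keeps the same good, so
$T_i(\ket{x}\bra{y})$ is again a combination of terms $\ket{x'}\bra{y'}$ with
$x',y'\in\Omega$ and $x'_i\neq y'_i$. By induction,
\begin{equation}\label{eq:decay}
T^t\big(\ket{x}\bra{y}\big)=3^{-t}\,T_i^{\,t}\big(\ket{x}\bra{y}\big).
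\end{equation}
Since $T_i$ is a channel, the right-hand side has trace norm at most $3^{-t}$.

\medskip
\emph{Diagonal terms converge.}
By \eqref{eq:Tk}, $T(\ket{x}\bra{x})=\sum_{y\in\Omega}P_{xy}\ket{y}\bra{y}$,
where $P$ is the stochastic matrix
\begin{equation}
P_{xy}=\frac13\sum_{k,s:\ g_{k,s}(x)=y}|\phi_{k,x}(s)|^2 .
\end{equation}
We must show that $P^t$ converges. These powers are stochastic and hence
bounded. So all eigenvalues of $P$ have modulus at most $1$, and those of
modulus $1$ have only Jordan blocks of size one. It is thus enough to show
that $Pf=\lambda f$ with $f\neq0$ and $|\lambda|=1$ forces $\lambda=1$.

We use the following property of allocations in $\Omega$:
\begin{equation}\label{eq:mono}
\text{a meeting of Alice and Bob either leaves $x$ unchanged or increases
$x_A+x_B$.}
\end{equation}
Indeed, a swap preserves the sum, and consumption by Alice ($1\to2$) or by Bob
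($2\to3$) raises it. If they swap and neither consumes, then both goods lie in
$\{2,3\}\cap\{1,3\}=\{3\}$, and nothing has changed.

Among the allocations at which $|f|$ is largest, choose $x$ with $x_A+x_B$
largest. The equation $\lambda f(x)=\sum_yP_{xy}f(y)$ expresses a boundary
point of the disc $\{z\in\mathbb{C}:|z|\le|f(x)|\}$ as an average of points of
that disc. Hence $f(y)=\lambda f(x)$ whenever $P_{xy}>0$. Apply this to a
possible outcome of a meeting of Alice and Bob, that is, to $y=g_{C,s}(x)$ for
some $s$ with $\phi_{C,x}(s)\neq0$. Then $|f|$ is also largest at $y$, so
\eqref{eq:mono} and the choice of $x$ give $y=x$. Thus $\lambda=1$.

\medskip
The density matrices $T^t\rho$ therefore converge to a diagonal matrix. This
limit is again a density matrix, and so it is a classical mixed state.
\end{proof}

\section{Conclusion and Discussion}
In Sec.~\ref{sec:circuit} we wrote one round of the economy as an average of
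three channels, one for each idle player. In Sec.~\ref{sec:theorem} we derived
the theorem of Ikeda and Aoki from the identity $\Pi U_{k,x}\Pi=0$ and the
monotonicity \eqref{eq:mono}.

The proof also shows what the assumptions are for. The gate $\J$ enters only
by commuting with $\Pi$, and $\Pi=\frac14(I+Z_pZ_q)(I+Z_qZ_r)$ if the three
chosen qubits are $p,q,r$. So, under \eqref{eq:hyp}, the conclusion holds for
every unitary $\J$ on the strategy qubits that commutes with all the parities
$Z_pZ_q$, for instance $\exp[\ii\theta X^{\otimes12}]$. On the other hand,
neither half of \eqref{eq:hyp} can be dropped. Let every strategy be the
transposition of $\ket{00}$ and $\ket{01}$ and take $\theta=\pi/2$, or let
every strategy be the transposition of $\ket{10}$ and $\ket{11}$ and take
$\theta=0$. Each choice satisfies one half of \eqref{eq:hyp} and gives
$\ket{\phi_{k,x}}=\ket{0^{12}}$ for all $k$ and $x$. With the exchange rule of
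\cite{IA} this string means that nobody is willing to trade. Then $T$ fixes
every state supported on $\Omega$, including the entangled ones.

Two directions suggested in \cite{IA} lie outside our argument. One is to
decide which other entangling gates lead to a classical limit. The other is to
add fiat money. A swap of two different objects can then occur without any
consumption, so \eqref{eq:mono} would need a replacement.

\end{document}
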